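# Sharp Bayes Risk and One-Step Look-Ahead Allocation in Gaussian Personalized Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a personalized dose-finding trial, patients of random types arrive one at a time, and doses are assigned to minimize the expected posterior variance of each type's target dose. Delshad and Khademi (2022) proposed a one-step look-ahead policy, DOL, and showed that it is optimal for two doses and homogeneous patients. We study their Gaussian linear model with any finite numbers of doses and types, known response variances, and any positive definite prior covariance. As the number of patients $N$ grows, the optimal risk is asymptotic to $C^*/\sqrt N$ for an explicit constant $C^*$. If the covariate vectors of the types are linearly independent, DOL attains this constant. For arbitrary types, DOL attains the optimal order, and it attains the constant if about $\sqrt N$ patients are assigned to the lowest dose on a fixed schedule. Without this safeguard, its asymptotic risk ratio can be arbitrarily large, even with two doses and three types.

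**Keywords:** adaptive dose-finding • Bayes risk • one-step look-ahead policy • learning traps

## 1. Introduction

### 1.1. Research Motivation

A phase II trial must learn, from a limited number of patients, the smallest dose that achieves a given fraction of the maximal response. When that dose depends on patient characteristics, the optimal allocation solves a dynamic program with a continuous, multidimensional state. A practical design therefore relies on an approximation, and the decision maker (DM) needs to know how much the approximation loses.

Delshad and Khademi (2022) proposed the Dose-finding One-step Look-ahead (DOL) policy. Their optimality result (Proposition 4) covers two doses, independent beliefs about those doses, and a single patient type. It leaves open the cases that motivate personalization: many doses, correlated beliefs, and information shared across randomly arriving types.

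### 1.2. Proposed Framework

We keep their model and objective, and compare DOL with the optimal policy as the trial grows. Both risks vanish, so we study their ratio. The risk is generated by dose-response curves near a tie between two candidate targets. We condition the prior on such a tie and follow the posterior weight of each tie, which is a martingale under the original prior.

### 1.3. Results and Distinction

For a fixed instance with a nondegenerate Gaussian prior, we establish three results.

1. We identify the leading constant of the optimal risk.
2. The ratio of DOL's risk to the optimal risk tends to one when the types are linearly independent. For arbitrary types the ratio stays bounded, and it tends to one after a small amount of forced sampling of the lowest dose.
3. With linearly dependent types, no instance-free bound holds for the asymptotic ratio of unmodified DOL.

Two difficulties are absent from the two-dose homogeneous case. First, raising the response of one dose can move the target up or down, so different ties can cancel in DOL's criterion. Second, the DM cannot choose the next patient, and efficiency may require using one type to learn about another.

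### 1.4. Paper Structure

Section 2 reviews related work. Sections 3 and 4 give the model and policies. Section 5 states the results, Section 6 discusses limitations, and Section 7 concludes. All proofs are in Appendix A.

## 2. Related Literature

Three streams of work are relevant: (i) look-ahead allocation, (ii) Bayesian best-arm identification, and (iii) myopic acquisition of Gaussian information.

In the first stream, Berry et al. (2002) and Nasrollahzadeh and Khademi (2022) minimized the variance of a target dose, and Delshad and Khademi (2022) personalized the target. For ranking and selection, Frazier et al. (2008) proved that the knowledge gradient is consistent, and optimal for two alternatives. Ding et al. (2022) and Alban, Chick, and Zoumpoulis showed that look-ahead policies with covariates learn the best decisions in the limit. Bect et al. (2019) proved consistency of uncertainty-reduction policies. Our Lemma 4 borrows from this literature the idea that one-step gains must vanish. Consistency alone does not control the ratio to the optimal risk.

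In the second stream, Komiyama et al. (2024) obtained the leading constant of Bayesian simple regret for Bernoulli arms by analyzing near ties. For independent Gaussian arms, Atsidakou et al. (2022) gave an $O(N^{-1/2})$ error bound for an elimination algorithm. Huang et al. (2026) gave an $N^{-1/2}$ lower bound whose constant is proportional to the prior density of a tie. The role of ties is thus known, and our lower bound shares their reduction to a scalar sign problem. Our setting adds random covariates, correlation, and the target-dose loss, and we match the lower bound with a look-ahead policy.

In the third stream, Liang et al. (2017) gave conditions under which myopic learning of a fixed linear functional is eventually optimal. Liang and Mu (2020) showed that redundant sources can trap a myopic learner. Theorem 2 adapts their mechanism to a trial in which allocations depend on responses. Our information bound is a random-arrival version of the duality of Elfving (1952).

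## 3. Problem Formulation

The doses are $1,\dots,Z$ with $Z\ge2$. The types form a finite set $\mathcal X\subset\mathbb R^K$ of vectors with first coordinate one. Types arrive independently, with known probabilities $\mathcal P_x>0$. Put
$$M=\sum_x\mathcal P_xxx^\top,\qquad p_*=\min_x\mathcal P_x .$$
By restricting to the span of $\mathcal X$, we may assume that $M$ is invertible.

The parameter $\Theta=(\Theta_1,\dots,\Theta_Z)\in\mathbb R^{ZK}$ has prior $\mathcal N(\mu^0,\Sigma^0)$, where $\Sigma^0$ is positive definite. Giving dose $z$ to type $x$ is the *action* $u_{z,x}$, the vector with $x$ in block $z$ and zeros elsewhere. The set of actions is $\mathcal U$. The response is $\theta_z^x=u_{z,x}^\top\Theta$ plus independent $\mathcal N(0,\sigma_z^2)$ noise, with $\sigma_z>0$ known. It is observed before the next arrival.

Let $\mathcal F^n$ contain the data of the first $n$ patients. The posterior is $\mathcal N(\mu^n,\Sigma^n)$, and a subscript $n$ on $\mathbb P$, $\mathbb E$, or $\operatorname{Var}$ denotes conditioning on $\mathcal F^n$. At epoch $n=0,1,\dots$, the DM sees the next type $x^n$ and chooses a dose.

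Fix $0<L\le1$. The target dose $\mathrm{ED}_L^x$ is
$$g_x(\Theta)=\min\{z\ge1:\theta_z^x\ge L\max_{k\ge1}\theta_k^x\}.$$
As in Delshad and Khademi (2022), $g_x=1$ if all mean responses are negative. The loss, the risk of a policy, and the optimal risk are
$$V_n=\sum_x\mathcal P_x\operatorname{Var}_n(g_x),\qquad l_N(\pi)=\mathbb E_\pi V_N,\qquad B_N=\inf_\pi l_N(\pi).$$
The infimum is over all nonanticipative policies, which may be randomized and may depend on $N$.

To describe ties, add a fictitious dose $0$ with $u_{0,x}=0$, $\theta_0^x=0$, and $\sigma_0=0$. The *comparisons* of type $x$ are
$$\mathcal H_x=\{Lu_{k,x}-u_{i,x}:0\le i<k\le Z,\ k\ge2\},\qquad\mathcal H=\bigcup_x\mathcal H_x .$$
We write $h=(i,k,x)$ for such a vector. No two comparisons are proportional. Off their hyperplanes,
$$g_x=1+\sum_{j=1}^{Z-1}\mathbf 1\{\text{some }k>j\text{ has }L\theta_k^x>\theta_i^x\text{ for all }0\le i\le j\},\tag{1}$$
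because the $j$th event is $\{g_x>j\}$.

Let $J_h(\Theta)\in\{0,\dots,Z-1\}$ be the increase in (1) when the sign of $h^\top\Theta$ is switched from negative to positive, with the other signs held at their values at $\Theta$. Let $f_h^0$ be the prior density of $h^\top\Theta$ at zero. Let $\mathbb P^h$ and $\mathbb E^h$ refer to a trial in which $\Theta$ is drawn from the prior conditioned on $h^\top\Theta=0$. The DM always computes with the original prior.

## 4. Allocation Policies

The expected decrease in loss from action $u$ is
$$\Delta(u)=\sum_x\mathcal P_x\Delta_x(u),\qquad\Delta_x(u)=\operatorname{Var}_n(\mathbb E_{n+1}g_x\mid u\text{ is used}).$$
**DOL** assigns a dose maximizing $\Delta(u_{z,x^n})$, breaking ties randomly.

**DOL⁺** assigns dose 1 when $n$ is a positive perfect square, and follows DOL otherwise. We call these square epochs *forced*. Neither policy uses $N$.

## 5. Model and Policy Analysis

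For $h=(i,k,x)$, define
$$\kappa_h=(\sigma_i+L\sigma_k)\sqrt{x^\top M^{-1}x},\qquad 
C^*=\frac1{\sqrt\pi}\sum_x\mathcal P_x\sum_{h\in\mathcal H_x}\kappa_h\,f_h^0\,\mathbb E^h[J_h^2].$$
This constant is positive and does not depend on the policy.

**Theorem 1.** *Fix any instance of the model in Section 3, and let $N\to\infty$.*

*(a) $\sqrt N\,B_N\to C^*$.*

*(b) If the vectors in $\mathcal X$ are linearly independent, then $l_N(\mathrm{DOL})/B_N\to1$.*

*(c) For every $\mathcal X$, $l_N(\mathrm{DOL}^+)/B_N\to1$.*

*(d) For every $\mathcal X$, $\limsup l_N(\mathrm{DOL})/B_N\le\sqrt{\bar\alpha}$, where $\bar\alpha=1+\max_x\operatorname{Var}_0(\theta_1^x)/\sigma_1^2$.*

Part (b) covers homogeneous patients with any number of doses. It also covers every model in which each type has its own free dose-response curve, with any nondegenerate prior correlation between curves. In that case $x^\top M^{-1}x=1/\mathcal P_x$, so a type enters $C^*$ with weight $\sqrt{\mathcal P_x}$. Rare types therefore contribute more to the risk than their prevalence suggests.

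The next result shows that the assumption in (b) cannot simply be dropped.

**Theorem 2.** *For every $A<\infty$, there is an instance with two doses, three types, $K=2$, and $L=1$ for which $\liminf_N l_N(\mathrm{DOL})/B_N\ge A$.*

In the example, two common types are quickly found not to benefit from dose 2, which settles their targets. Giving dose 1 to both would reveal its effect on a rare third type. A single such assignment reveals almost nothing, so with positive probability DOL never starts.

Finally, we describe sampling at the ties that generate the risk.

**Corollary 1.** *Suppose that the types are linearly independent, and let $h=(i,k,x)$ with $i\ge1$. Under DOL, $\mathbb P^h$-almost surely on $\{J_h>0\}$, the fractions of type-$x$ patients given doses $i$ and $k$ converge respectively to*
$$\frac{\sigma_i}{\sigma_i+L\sigma_k}\quad\text{and}\quad\frac{L\sigma_k}{\sigma_i+L\sigma_k}.$$

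The limiting ratio is $\sigma_i/(L\sigma_k)$. Corollary 3 of Delshad and Khademi (2022) prints $L^2$ in place of $L$. However, their Proposition 3 balances variance reductions asymptotic to $\sigma_z^2/n_z^2$ with weight $L^2$, which also gives $L$.

## 6. Practical Challenges and Limitations

Our guarantees are asymptotic for a fixed instance. They do not assert exact optimality at finite $N$, as the earlier two-dose result does, or say how large $N$ must be. They assume that $\Delta$ is computed exactly and that the model is correctly specified.

Singular priors are excluded. In particular, the additive covariance in the experiments of Delshad and Khademi (2022) is covered only after a positive diagonal term is added. The example in Theorem 2 uses the convention that the target is dose 1 when every mean response is negative.

## 7. Conclusion

In the Gaussian model with a nondegenerate prior, planning beyond the next patient gives no first-order benefit when the types are linearly independent. With dependent types, one-step planning can miss information that is useful only in combination. Reserving a vanishing fraction of patients for the lowest dose removes that loss.

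## Appendix A. Proofs

### A.1. Preliminaries

Positive constants $c,C$ depend only on the instance unless stated otherwise. We usually omit the epoch index. Let $\xi$ be standard normal, with density $\phi$ and distribution function $\Phi$. An action $u$ has noise variance $\sigma_u^2$ and has been used $n_u$ times. For $a\ne0$, put
$$m_a=a^\top\mu,\quad s_a^2=a^\top\Sigma a,\quad t_a=m_a/s_a,\quad f_a=\phi(t_a)/s_a .$$
Write $s_{z,x}=s_{u_{z,x}}$ and $s_{0,x}=0$.

**Geometry of a tie.** Suppose that $\Theta$ lies on the hyperplane of $h=(i,k,x)$ and on no other. Then
$$J_h>0\ \Longrightarrow\ \theta_k^x=\max_{0\le z\le Z}\theta_z^x\ge0\ \text{ and }\ \theta_{i'}^x<\theta_i^x\text{ for all }i'<i.\tag{2}$$
Indeed, $h$ must decide an indicator $j$ in (1), with $i\le j<k$. Hence $\theta_{i'}^x<L\theta_k^x=\theta_i^x$ for every other $i'\le j$, and $L\theta_{k'}^x<\theta_i^x$ for every other $k'>j$. Also $\mathbb P^h(J_h>0)>0$: take all other responses negative, and $\theta_k^x>0$ if $i\ge1$.

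**Tie weights.** For a set $D$ of parameters, define
$$w_h(D)=f_h\,\mathbb E_n[J_h\mathbf 1_D\mid h^\top\Theta=0],\qquad w_h=w_h(\mathbb R^{ZK})>0,\qquad W=\sum_hw_h .$$
Let $T$ be a bounded stopping time and $\Psi\ge0$ a function of $\Theta$ and the data up to $T$. Integrating Bayes' formula over the hyperplane gives
$$\mathbb E\big[f_h^T\,\mathbb E_T(\Psi\mid h^\top\Theta=0)\big]=f_h^0\,\mathbb E^h\Psi .\tag{3}$$
Thus $f_h$ and $w_h$ are martingales. In the same way, so is the joint posterior density $f_{h,a}$ of two distinct comparisons at $(0,0)$. Define $\mathbb Q^h$ by $d\mathbb Q^h\propto J_h\,d\mathbb P^h$. On $\mathcal F^n$ its density with respect to $\mathbb P$ is $w_h^n/w_h^0$.

The distributional gradient of $g_x$ is $\sum_{h\in\mathcal H_x}J_h\delta(h^\top\Theta)h$. Therefore
$$b_x:=\nabla_\mu\mathbb E_ng_x=\sum_{h\in\mathcal H_x}w_hh=:\sum_{z\ge1}\beta_{z,x}u_{z,x}.$$

For a standard Gaussian vector and smooth $F$, we have $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\,\mathbb E|\nabla F|$ (Pisier 1986). Apply this to Gaussian smoothings of $g_x$ and pass to the limit. Since $g_x$ is bounded, we obtain the first of the bounds
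$$V_n\le C\sum_hw_hs_h,\qquad w_hs_h\le Z\phi(t_h).\tag{4}$$
The second is immediate. For $r\ge0$, we also have
$$w_h(|a^\top\Theta-m_a|\ge rs_a)\le Z\phi(r)/s_h .\tag{5}$$
If $|t_h|\ge r$, this follows from (4). Otherwise, given $h^\top\Theta=0$, the standardized deviation is $-\varrho t_h+\sqrt{1-\varrho^2}\,\xi$ for a correlation $\varrho$. Its square is at most $t_h^2+\xi^2$, and $\mathbb P(\xi^2\ge r^2-t_h^2)\le\phi(r)/\phi(t_h)$.

Let $D_a=\{\Theta:m_a\,a^\top\Theta\le0\}$ be the event of a sign error. By (5), $w_h(D_a)\le Z\phi(t_a)/s_h$.

**Lemma 1.** *Uniformly over allocations of $n$ patients:*

*(i) $c(n+1)^{-1}I\preceq\Sigma\preceq\Sigma^0$ and $n_us_u^2\le\sigma_u^2$.*

*(ii) $|\Sigma a|\le Cs_a^2$ for $a\in\mathcal U\cup\mathcal H$.*

*(iii) If $b=\sum_z\beta_zu_{z,x}$, then $c\sum_z\beta_z^2s_{z,x}^2\le b^\top\Sigma b\le C\sum_z\beta_z^2s_{z,x}^2$ and $|\beta_z|s_{z,x}^2\le C|\Sigma b|$.*

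*Proof.* We have $\Sigma^{-1}=\Lambda+D$, where $\Lambda=(\Sigma^0)^{-1}$ and $D=\sum_un_uuu^\top/\sigma_u^2$. This gives (i).

The vector $\Sigma a/s_a^2$ minimizes $y^\top\Sigma^{-1}y$ subject to $a^\top y=1$. Write $\Lambda$ as a sum of rank-one matrices and parametrize the constraint. The result is a full-rank weighted least-squares problem in which only the weights vary. Its solution is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle 1990). These form a fixed finite set, which proves (ii).

The matrix $\bar\Sigma=(I+D)^{-1}$ is block diagonal, and $c\bar\Sigma\preceq\Sigma\preceq C\bar\Sigma$. This proves the first part of (iii). The second follows from $\bar\Sigma b=\{I+\bar\Sigma(\Lambda-I)\}\Sigma b$ and $u_{z,x}^\top\bar\Sigma b=\beta_zu_{z,x}^\top\bar\Sigma u_{z,x}$. ∎

**The precision clock.** For a fixed $h$, put $\tau_n=s_h^{-2}$ and $Y_n=m_h/s_h^2$. Then
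$$\tau_n=\min\{y^\top(\Sigma^n)^{-1}y:h^\top y=1\}.\tag{6}$$
Using the epoch-$n$ minimizer at epoch $n+1$, Lemma 1(ii) gives $\tau_{n+1}-\tau_n\le C$.

Given the past, the action, and $h^\top\Theta=\eta$, the response $y$ has law $\mathcal N(a_0+a_1\eta,r^2)$ with known coefficients. The update adds $a_1^2/r^2$ to $\tau$ and $a_1(y-a_0)/r^2$ to $Y$. Under $\mathbb P^h$, the increment of $Y$ is therefore conditionally $\mathcal N(0,\tau_{n+1}-\tau_n)$. Interpolating with Brownian bridges represents $Y_n-Y_0$ as a Brownian motion at time $\tau_n-\tau_0$.

Set
$$\psi(t)=\frac{\Phi(t)\Phi(-t)}{\phi(t)},\qquad\chi(\tau,y)=\tau^{-1/2}\psi(y/\sqrt\tau).$$
Then $\chi(\tau_n,Y_n)=\Phi(t_h)\Phi(-t_h)/f_h$. The function $\psi$ is bounded and continuous, $\psi(t)\ge c/(1+|t|)$, and $\mathbb E\psi(\xi)=\int\Phi(t)\Phi(-t)\,dt=\pi^{-1/2}$.

In a scalar Gaussian model, an observation decreases the expected posterior variance of $\mathbf 1\{\eta>0\}$. By (3), this says
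$$\mathbb E\chi(\tau',y+\sqrt{\tau'-\tau}\,\xi)\le\chi(\tau,y)\qquad(\tau'\ge\tau).$$
For a level $\tau^*$, define
$$U_n=\begin{cases}\mathbb E_\xi\,\chi(\tau^*,Y_n+\sqrt{\tau^*-\tau_n}\,\xi),&\tau_n\le\tau^*,\\ \chi(\tau_n,Y_n),&\tau_n>\tau^*.\end{cases}\tag{7}$$
It follows that $U_n\le\chi(\tau_n,Y_n)$, that $U_n\le C/\sqrt{\tau^*}$, and that $U_n$ is a $\mathbb P^h$-supermartingale. Every step that ends with $\tau_{n+1}\le\tau^*$ is a martingale step.

### A.2. One-Step Gains and Cancellation

**Lemma 2.** *At any Gaussian state, put $d_u=\Sigma u/\sqrt{\sigma_u^2+s_u^2}$. Then*
$$(d_u^\top b_x)^2\le\Delta_x(u)\le Z^2s_u^2/\sigma_u^2.\tag{8}$$
*If $s_u\le\sigma_u$ and $\omega_h\ge w_h$ for each $h$, then*
$$\sqrt{\Delta_x(u)}\le\sum_{h\in\mathcal H_x}|d_u^\top h|\,\omega_h\max\Big\{1,\frac Z{\omega_hs_h}\Big\}^{2s_u^2/\sigma_u^2}.\tag{9}$$

*Proof.* The next posterior mean is $\mu+d_u\xi$. Hence $\mathbb E_{n+1}g_x=F(\xi)$, with $F'=\sum_{h\in\mathcal H_x}(d_u^\top h)w_h^{n+1}$. Let $\rho^2=s_u^2/(s_u^2+\sigma_u^2)$. Hermite expansion gives
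$$(\mathbb EF')^2\le\operatorname{Var}F\le\mathbb E(F')^2,\qquad\operatorname{Var}F\le\rho^2\operatorname{Var}_ng_x .$$
Since $w_h$ is a martingale, (8) follows.

For (9), write the response $y$ as an observation $y'$ with noise variance $s_u^2$, plus independent noise. The squared correlation of $y$ and $y'$ is $2\rho^2$. After $y'$, the covariance is at least $\Sigma/2$, so the resulting weight satisfies $w_h'\le Z/s_h$. Moreover, $w_h^{n+1}=\mathbb E_n[w_h'\mid y]$.

Gaussian hypercontractivity (Nelson 1973) states that $\|\mathbb E[G(y')\mid y]\|_2\le\|G(y')\|_{1+r^2}$ when the correlation is $r$. Therefore
$$\|w_h^{n+1}\|_2\le\|w_h'\|_{1+2\rho^2}\le w_h^{1-\vartheta}(Z/s_h)^{\vartheta},\qquad\vartheta=\frac{2\rho^2}{1+2\rho^2}\le\frac{2s_u^2}{\sigma_u^2}.$$
Minkowski's inequality completes the proof. ∎

Fix $\epsilon>0$. If $n_u\ge\epsilon n$ and $\omega_h=w_h+n^{-2}$, Lemma 1 shows that
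$$|d_u|\le C/(\epsilon n),\quad\text{and the last factor in (9) tends to one uniformly.}\tag{10}$$

The next lemma limits cancellation in $b_x$.

**Lemma 3.** *Fix $x$ and a set $A\subseteq\{0,\dots,Z\}$ containing $0$. Call $(i,k,x)$ inner if $i,k\in A$, and outer otherwise. Then*
$$\sum_{h\text{ outer}}w_h\le C\sum_{z\notin A}|\beta_{z,x}|+C\sum_{h\text{ outer}}\ \sum_{a\text{ inner}}w_h(D_a).$$

*Proof.* Let $j(\Theta)$ be the smallest $i\in A$ for which no inner comparison $(i,k,x)$ is positive at $\Theta$. Put $j=j(\mu)$. Define $\gamma_z=0$ on $A$. Outside $A$, define $\gamma_z=(2/L)^z$ for $z>j$ and $\gamma_z=z-j$ for $z<j$. Then
$$\sum_z\gamma_z\beta_{z,x}=\sum_{h=(i,k,x)\text{ outer}}(L\gamma_k-\gamma_i)w_h .$$
If neither $i$ nor $k$ lies in $A$, then $L\gamma_k-\gamma_i\ge1$ by construction. For the other outer comparisons, apply (2) at a tie with $J_h>0$.

- If $i\in A$ and $k\notin A$, then $j(\Theta)\le i<k$.
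- If $i\notin A$ and $k\in A$, then $j(\Theta)>i$.

In both cases, $j(\Theta)=j$ implies $L\gamma_k-\gamma_i\ge1$. Thus an outer comparison with coefficient below one has all its weight on $\{j(\Theta)\ne j\}$. This set is contained in $\bigcup_{a\text{ inner}}D_a$. All coefficients are bounded, so the claim follows. ∎

### A.3. Learning at a Tie

In Sections A.3 and A.4, the policy is DOL or DOL⁺. For DOL, every epoch is unforced.

**Lemma 4.** *For $h=(i,k,x)$, the following hold $\mathbb P^h$-almost surely.*

*(i) If $s_a\to0$, then $m_a\to a^\top\Theta$.*

*(ii) For every type $x'$, $s_{z,x'}\to0$ for $z\ge2$. This also holds for $z=1$ if $\max_{z\ge2}\theta_z^{x'}\ge0$.*

*(iii) $w_as_a\to0$ for each comparison $a\ne h$, and $V_n-\mathcal P_xJ_h^2\Phi(t_h)\Phi(-t_h)\to0$.*

*Proof.* (i) The covariance decreases to a limit $\Sigma^\infty$. If $\bar\varepsilon_u$ is the average noise observed under action $u$, then
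$$\mu-\Theta=\Sigma\Big\{(\Sigma^0)^{-1}(\mu^0-\Theta)+\sum_un_u\bar\varepsilon_uu/\sigma_u^2\Big\}.\tag{11}$$
By Lemma 1, $n_u|\Sigma u|\le C$. The strong law therefore eliminates the terms of actions used infinitely often. Hence $\mu-\Theta$ converges to a vector in the range of $\Sigma^\infty$, which proves (i).

(ii) By (8), actions with gain above a given $\epsilon>0$ are used only finitely often. At an unforced epoch with $\max_u\Delta(u)>\epsilon$, such an action is used with conditional probability at least $p_*$. The conditional Borel–Cantelli lemma gives $\max_u\Delta(u)\to0$ along unforced epochs. Since the actions span $\mathbb R^{ZK}$, (8) gives $\Sigma b_{x'}\to0$ along them.

Let $A=\{z:s_{z,x'}\to0\}$. By Lemma 1(iii), $\beta_{z,x'}\to0$ along unforced epochs for $z\notin A$, and outer comparisons have standard deviations bounded away from zero. By (i), $|t_a|\to\infty$ for every inner $a\ne h$.

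If $h$ is inner, then $\tau_n\to\infty$. The clock has bounded gaps between unforced epochs, and Brownian motion moves by $O(\sqrt{\log\tau})$ over such gaps. The law of the iterated logarithm thus gives a subsequence of unforced epochs on which $t_h\to+\infty$. If $h$ is not inner, use all unforced epochs. Along the chosen sequence, Lemma 3, (4), and (5) give $\operatorname{Var}_ng_{x'}\to0$.

By Lemma 1(iii), the limiting posterior is nondegenerate in the responses outside $A$. Suppose that some $z\ge2$ lies outside $A$. A sufficiently large $\theta_z^{x'}$ gives $g_{x'}=z$, and a negative one gives $g_{x'}\ne z$. Both events have posterior probability bounded away from zero, a contradiction.

Suppose next that only dose 1 lies outside $A$, and that the true $\theta_z^{x'}$ is nonnegative for some $z\ge2$. Then $\mathbb P_n(\theta_z^{x'}>0)\to1$ along the sequence. If the true value is zero, this holds because $h=(0,z,x')$ and $t_h\to+\infty$. Large and negative values of $\theta_1^{x'}$ now give different targets, again a contradiction.

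(iii) If all responses of a type are learned, each of its comparisons other than $h$ has an asymptotically certain and correct sign. Its terms in (iii) then follow from (1) and (4). Otherwise its responses at all doses $z\ge2$ are learned to be negative. Its target variance vanishes, and (2) and (5) give $w_as_a\to0$ for all its comparisons. If this type is $x$, then $J_h=0$ by (2). ∎

Set $\alpha=1$ for DOL⁺, and for DOL with linearly independent types. Otherwise set $\alpha=\bar\alpha$.

**Lemma 5.** *For each $h=(i,k,x)$, $\liminf_n\tau_n/n\ge1/(\alpha\kappa_h^2)$ holds $\mathbb Q^h$-almost surely.*

*Proof.* By (2) and Lemma 4, the event $\{s_h\to0,\ m_h\to0\}$ has probability one under $\mathbb Q^h$ and probability zero under $\mathbb Q^a$ for $a\ne h$. The likelihood ratio of these mutually singular laws tends to zero, so $w_a/w_h\to0$ under $\mathbb Q^h$. Also $1/w_h$ is a nonnegative $\mathbb Q^h$-martingale, so $\inf_nw_h^n>0$. Lemma 1(ii) gives
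$$h^\top\Sigma b_x=(1+o(1))w_hs_h^2.$$

Put $\lambda(x')=x^\top M^{-1}x'$. Then
$$x=\sum_{x'}\mathcal P_{x'}\lambda(x')x',\qquad\sum_{x'}\mathcal P_{x'}\lambda(x')^2=x^\top M^{-1}x .$$
By Cauchy–Schwarz, every $y\in\mathbb R^{ZK}$ satisfies
$$(h^\top y)^2\le\kappa_h^2\sum_{x':\lambda(x')\ne0}\mathcal P_{x'}\max_{z\in\{i,k\}\setminus\{0\}}\frac{(u_{z,x'}^\top y)^2}{\sigma_z^2}.\tag{12}$$

Each action in (12) has $1+s_u^2/\sigma_u^2\le\alpha+o(1)$. For doses above 1, this follows from Lemma 4. For dose 1 there are three cases.

- DOL⁺ gives dose 1 to every type infinitely often.
- With independent types, $\lambda(x')=0$ for $x'\ne x$, and $s_{1,x}\to0$ by (2) and Lemma 4.
- In the remaining case, the bound follows from the definition of $\bar\alpha$.

Define $\zeta_n(x')=\max_z\Delta(u_{z,x'})/(\mathcal P_xw_h^2s_h^4)$. Taking $y=\Sigma b_x$ in (12) and using (8) gives
$$\liminf_n\sum_{x'}\mathcal P_{x'}\zeta_n(x')\ge1/(\alpha\kappa_h^2).$$
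The same bound holds for $\bar\zeta_n=\min\{\zeta_n,1/(p_*\kappa_h^2)\}$, since a single truncated term contributes at least $\kappa_h^{-2}$. The strong law for bounded martingale differences yields
$$\liminf_N\frac1N\sum_{n<N}\bar\zeta_n(x^n)\ge1/(\alpha\kappa_h^2).$$

Consider an unforced epoch whose chosen action has $n_u\ge\epsilon n$. Since $s_h^2\ge c/n$, (9) and (10) give
$$\zeta_n(x^n)\le(d_u^\top h)^2/s_h^4+o(1)\le\tau_{n+1}-\tau_n+o(1).$$
At most $|\mathcal U|(\epsilon N+1)+\sqrt N$ epochs before $N$ are not of this kind. Sum over $n$, use the boundedness of $\bar\zeta_n$, and let $\epsilon\downarrow0$. ∎

### A.4. Trials That Learn Slowly

Almost sure convergence does not suffice, because an exceptional event of probability $N^{-1/2}$ could change the leading constant. The next lemma rules this out.

**Lemma 6.** *There is a constant $C_0$ such that, for every $h$,*
$$\mathbb E\big[w_h^Ns_h^N;\ s_h^N>C_0/\sqrt N\big]=o(N^{-1/2}).$$

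*Proof.* The process $\Xi_n=w_hs_h\mathbf 1\{s_h>C_0/\sqrt N\}$ is a supermartingale bounded by $Z$, because $w_h$ is a martingale and $s_h$ decreases. It suffices to bound its mean at a stopping time $T\le N$. Put $\ell=\log N$. By (4), (5), and Lemma 1(i), a weight involving a deviation of at least $\ell$ standard deviations is $O(N^{-2})$. We call such weights *negligible*.

*Step 1: an epoch with small gains.* Let $c_0=p_*/(4|\mathcal U|)$. Let $T$ be the first unforced epoch at which some maximizer of $\Delta$ over $\mathcal U$ has $n_u\ge c_0N$, capped at $N$. Then $T\ge c_0N$.

At each earlier unforced epoch, an action with $n_u<c_0N$ is used with conditional probability at least $p_*$. This can happen at most $p_*N/4+|\mathcal U|$ times. Azuma's inequality gives $\mathbb P(T=N)\le C\exp(-cN)$. From now on, we work at epoch $T$ on $\{T<N\}$.

By (9) and (10), $\max_u\sqrt{\Delta(u)}\le C(W+N^{-2})/N$. Then (8) and Lemma 1(iii) give
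$$|\beta_{z,x}|s_{z,x}^2\le C(W+N^{-2})/N\quad\text{for all }z,x.$$
For $e=(i,k,x)$, put $\hat s_e=\max(s_{i,x},s_{k,x})$, which is comparable to $s_e$. Apply Lemma 3 to each type with $A=\{z:s_{z,x}\le r\}$. For all $r>0$,
$$\sum_{\hat s_e>r}w_e\le C_1\frac{W+N^{-2}}{Nr^2}+C\sum_{\hat s_e>r\ge\hat s_{e'}}w_e(D_{e'}).\tag{13}$$
Set $r_0=\sqrt{2C_1/N}$. Choose $C_0$ so that $\hat s_e\le r_0$ implies $s_e\le C_0/\sqrt N$.

*Step 2: a second tie is needed.* Call a comparison $a$ a *witness* if $\hat s_a\le r_0$ and $|t_a|\le\ell$. If there is no witness, (13) with $r=r_0$ gives $W\le W/2+CN^{-2}$. Hence $\Xi_T=O(N^{-2})$.

If $\Xi_T>0$, a witness $a$ differs from $h$. Apart from negligible weight, it satisfies $|a^\top\Theta|\le2C_0\ell/\sqrt N$. Under $\mathbb P^h$, the variable $a^\top\Theta$ has a bounded density. Thus (3) gives
$$\mathbb E[w_h;\ a\text{ is a witness}]\le C\ell/\sqrt N.$$
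States with a witness and $\hat s_h\le N^{-1/8}$ therefore contribute $o(N^{-1/2})$ to $\mathbb E\Xi_T$.

*Step 3: a close second tie.* Fix $q\ge2$. Suppose that some $a\ne h$ has $\hat s_a\le r_0$ and $|t_a|\le q$. Then $f_a\ge\phi(q)\sqrt N/C_0$. By (3), these states contribute at most
$$\frac{C}{\phi(q)\sqrt N}\sum_{a\ne h}\mathbb E^a[w_h^Ts_h^T]=o(N^{-1/2}).$$
The last equality uses $T\ge c_0N$, Lemma 4(iii), and bounded convergence.

*Step 4: the remaining states.* Now there is a witness $a$, we have $\hat s_h>N^{-1/8}$, and every $e'$ with $\hat s_{e'}\le r_0$ has $|t_{e'}|>q$. For large $N$, the pigeonhole principle gives $r\in[N^{-1/6},N^{-1/8}]$ such that no $s_{z,x}$ lies in $(r/\ell,r]$.

Bound $\Xi_T\le Cw_h$ by (13). Since $W$ is a martingale, the first term has expectation $O(N^{-2/3})$. Each remaining term $w_e(D_{e'})$ falls under one of two cases.

*Case 1: $\hat s_{e'}>r_0$.* Then $e'\ne a$. Moreover, $e$ is not in their span, since otherwise $s_e\le C(s_{e'}+s_a)=o(s_e)$. Hence $e,e',a$ are linearly independent. On $D_{e'}$, apart from negligible weight,
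$$|e'^\top\Theta|\le|e'^\top\Theta-m_{e'}|\le C\ell N^{-1/8},\qquad|a^\top\Theta|\le C\ell N^{-1/2}.$$
The two variables have a bounded joint density under $\mathbb P^e$. By (3), the contribution is $O(\ell^2N^{-5/8})$.

*Case 2: $\hat s_{e'}\le r_0$.* We may assume $|t_e|\le\ell$, since otherwise $w_e$ is negligible. By Lemma 1(ii), the posterior correlation of the two comparisons satisfies $|\varrho|\le Cs_{e'}/s_e\le CN^{-1/3}$. Given $e^\top\Theta=0$, the standardized mean of $e'^\top\Theta$ is
$$\tilde t=(t_{e'}-\varrho t_e)/\sqrt{1-\varrho^2}.$$
For large $N$, it has the sign of $t_{e'}$ and $|\tilde t|\ge q-1$. Mills' inequality gives
$$w_e(D_{e'})\le Zf_e\Phi(-|\tilde t|)\le Zs_{e'}f_{e,e'}/(q-1).$$
Since $f_{e,e'}$ is a martingale, the contribution is at most $CN^{-1/2}/(q-1)$.

Altogether, $\limsup\sqrt N\,\mathbb E\Xi_T\le C/(q-1)$. Let $q\to\infty$. ∎

### A.5. Proof of Theorem 1

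**Upper bound.** Consider DOL or DOL⁺. At epoch $N$, let $G_h=\{s_h\le C_0/\sqrt N,\ |t_h|\le q\}$. By (4),
$$\mathbb EV_N\le\sum_h\mathbb E[V_N;G_h]+C\sum_h\mathbb E[w_hs_h;G_h^c].$$
We have $\mathbb E^hY_N^2\le CN$ and $|Y_N|=|t_h|/s_h$. Lemma 6, (3), and Chebyshev's inequality therefore bound the second sum by $Cq^{-2}N^{-1/2}+o(N^{-1/2})$.

On $G_h$, the quantity $\sqrt N/f_h$ is bounded for fixed $q$. For $h\in\mathcal H_x$, (3) and Lemma 4(iii) give
$$\mathbb E[V_N;G_h]=\mathcal P_xf_h^0\,\mathbb E^h[J_h^2\chi(\tau_N,Y_N);G_h]+o(N^{-1/2}).$$
Take $\tau^*=(1-\epsilon)N/(\alpha\kappa_h^2)$ in (7). By Lemma 5, $\mathbb P^h(J_h>0,\ \tau_N<\tau^*)\to0$. Thus the last expectation is at most $\mathbb E^h[J_h^2U_N]+o(N^{-1/2})$.

Put $H_n=\mathbb E^h[J_h^2\mid\mathcal F^n]$. For fixed $n$, the supermartingale property gives
$$\sqrt{\tau^*}\,\mathbb E^h[J_h^2U_N]\le\mathbb E^h[H_n\sqrt{\tau^*}U_n]+C\,\mathbb E^h|H_N-H_n|.$$
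As $N\to\infty$, $\sqrt{\tau^*}U_n\to\pi^{-1/2}$ boundedly. The bounded martingale $H_n$ converges in $L^1$. Letting $N$, $n$, and $q$ tend to infinity in turn, and then $\epsilon\downarrow0$, yields
$$\limsup_N\sqrt N\,\mathbb EV_N\le\sqrt\alpha\,C^*.\tag{14}$$

**Lower bound.** Before the trial, give the DM $\lceil\sqrt N\rceil$ free observations of every action. This cannot increase the optimal risk. Mark the resulting state with a prime, and consider any subsequent policy. All estimates below are uniform over policies.

Fix $\delta>0$. The events
$$F_h=\{|m_h'|<\delta,\ |m_a'|\ge\delta\text{ for all }a\in\mathcal H\setminus\{h\}\}$$
are disjoint. Let $h=(i,k,x)$. On $F_h$, the target $g_x$ equals a known constant plus $J_h(\mu')\mathbf 1\{h^\top\Theta>0\}$, except with conditional probability at most $C\exp(-c\delta^2\sqrt N)$. Hence (3) gives
$$\mathbb EV_N\ge\sum_x\mathcal P_x\sum_{h\in\mathcal H_x}f_h^0\,\mathbb E^h[\mathbf 1_{F_h}J_h(\mu')^2\chi(\tau_N,Y_N)]-o(N^{-1/2}).\tag{15}$$

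Let $y$ have block $k$ equal to $\sigma_kM^{-1}x$, block $i$ equal to $-\sigma_iM^{-1}x$ if $i\ge1$, and all other blocks zero. Then $(h^\top y)^2=\kappa_h^2\,x^\top M^{-1}x$. Whatever dose is chosen, patient $n$ adds at most $\lambda(x^n)^2$ to $y^\top\Sigma^{-1}y$, with $\lambda$ as in Lemma 5. By (6),
$$\tau_N\le\frac{C\sqrt N+\sum_{n<N}\lambda(x^n)^2}{\kappa_h^2\,x^\top M^{-1}x}.$$
For $\tau^*=(1+\epsilon)N/\kappa_h^2$, the law of large numbers gives $\mathbb P^h(\tau_N>\tau^*)\to0$.

Stop $U$ just before an action would take the precision above $\tau^*$. The stopped process is a martingale bounded by $C/\sqrt N$, and it equals $U_N$ at the end unless $\tau_N>\tau^*$. Since $\chi\ge U$, (15) remains valid with $\chi(\tau_N,Y_N)$ replaced by $U'$.

Under $\mathbb P^h$, we have $\tau'=O(\sqrt N)$, $Y'=O_P(N^{1/4})$, and $\mu'\to\Theta$ in probability. Therefore $\sqrt{\tau^*}U'\to\pi^{-1/2}$ in probability. Apply bounded convergence, and then let $\delta,\epsilon\downarrow0$. We obtain $\liminf\sqrt NB_N\ge C^*$.

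Together with (14) for DOL⁺, this proves (a) and (c). Applying (14) to DOL proves (b) and (d). ∎

### A.6. Proof of Theorem 2

Let $\sigma_1=\sigma_2=L=1$ and $0<p\le1/3$. The types $x_j=(1,j)^\top$, $j=0,1,2$, have probabilities $p,(1-p)/2,(1-p)/2$. For $R\ge1$, take independent priors
$$\Theta_1\sim\mathcal N(0,\operatorname{diag}(1,R)),\qquad\Theta_2\sim\mathcal N\Big((0,-R)^\top,\big(\textstyle\sum_jx_jx_j^\top\big)^{-1}\Big).$$
Let $h=(1,2,x_0)$. The responses of type $x_0$ have a centered law that does not depend on $p$ or $R$. Hence $w_h^0$ is an absolute constant and $\mathbb Q^h\le2\mathbb P^h$.

All $\kappa_a$ are bounded by an absolute constant. By (2) and (5), the prior weights of types $x_1,x_2$ vanish as $R\to\infty$. For large $R$, therefore,
$$C^*\le C_2\,p,\quad\text{with }C_2\text{ absolute}.\tag{16}$$

**The trap.** In this part, constants may depend on $p$ but not on $R$. They can be chosen so that the following statements hold together on an event $\Omega$ with $\mathbb Q^h(\Omega)\ge1/2$.

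1. For all $n\ge n_0$, each type arrives at least $pn/4$ times during $[n/2,n)$. This follows from the strong law.
2. For all $n$, $w_h\ge c$ and $W\le Cw_h$. This follows from the maximal inequality for the $\mathbb Q^h$-martingales $1/w_h$ and $W/w_h$.
3. For all $n$, $|\mu_2^n-\mu_2^0|\le C$. This follows from (11) and Lemma 1 applied to block 2 alone. The law of $\Theta_2-\mu_2^0$ does not involve $R$, and the running averages of each action's noise are almost surely bounded.

We claim that, for large $R$, DOL never gives dose 1 to $x_1$ or $x_2$ on $\Omega$. Suppose that it has not done so before epoch $n$.

The precision of $\Theta_2$ is then $\sum_j\nu_jx_jx_j^\top$, where $1\le\nu_j\le n+1$ and $\nu_1,\nu_2\ge c(n+1)$. If $D$ is its determinant and $\Sigma_2$ its inverse, then
$$x_1^\top\Sigma_2x_0=2\nu_2/D,\qquad x_2^\top\Sigma_2x_0=-\nu_1/D .$$
The eigenvalues of $\Sigma_2$ have order $1/(n+1)$. Thus every comparison has $s_a^2\ge c/(n+1)$. Also $\beta_{2,x_0}\ge w_h$ and $\beta_{1,x_0}=-w_h$. Write $v=s_{1,x_0}^2=1/(1+n_{u_{1,x_0}})$. By (8), and by (9) with $\omega_a=W$,
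$$\Delta(u_{2,x_j})\ge\frac{cw_h^2}{(n+1)^2}\ \ (j=1,2),\qquad\Delta(u_{2,x_0})\le\frac{Cw_h^2}{(n+1)^2},\qquad\Delta(u_{1,x_0})\ge\frac{pw_h^2v^2}2 .$$

Type $x_0$ therefore receives dose 1 whenever $v>C/(n+1)$, and the same is true at earlier epochs. During $[n/2,n)$, either $v$ falls below this threshold or every $x_0$ patient receives dose 1. In both cases $v\le C'/(n+1)$, after enlarging $C'$ to cover $n<n_0$.

The slope of $\Theta_1$ is still independent of all other parameters and has variance $R$. For type $x_0$, the action $u_{1,x_j}$ with $j=1,2$ is thus an observation of $\theta_1^{x_0}$ with noise variance $1+j^2R$. Applying (9) to that observation gives
$$\Delta_{x_0}(u_{1,x_j})\le\frac{Cw_h^2}{R(n+1)^2}.$$
For $x\in\{x_1,x_2\}$ and large $R$, statement 3 gives
$$\Delta_x(u_{1,x_j})\le\operatorname{Var}_ng_x\le\mathbb P_n(\theta_2^x\ge0)\le\exp\{-cR^2(n+1)\}.$$
Since $w_h\ge c$, one sufficiently large $R$ makes $\Delta(u_{1,x_j})<\Delta(u_{2,x_j})$ for every $n$. This proves the claim by induction.

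**The risk.** Fix such an $R$. On $\Omega$, we have $cN\le\tau_N\le1/v\le2pN$ for all large $N$, almost surely. Since $Y_0=0$, the Brownian maximal inequality gives
$$\mathbb Q^h(\tau_N\le2pN,\ |Y_N|>4\sqrt{pN})\le2\cdot\tfrac18=\tfrac14 .$$
Hence, with $\mathbb Q^h$-probability at least $1/4-o(1)$, both $cN\le\tau_N\le2pN$ and $|Y_N|\le4\sqrt{pN}$ hold. On this event $t_h$ is bounded. By Lemma 4(iii), outside a set of vanishing probability,
$$V_N/f_h\ge\tfrac p2\,\chi(\tau_N,Y_N)\ge c_3\sqrt{p/N}.$$
Here $c_3$ is absolute, because $\chi(\tau,y)$ is at least an absolute multiple of $1/(\sqrt\tau+|y|)$.

Since $J_h\le1$, (3) gives $l_N(\mathrm{DOL})\ge w_h^0\,\mathbb E_{\mathbb Q^h}[V_N/f_h]$. With (16) and Theorem 1(a), this shows that $\liminf l_N(\mathrm{DOL})/B_N\ge c_4/\sqrt p$ for an absolute $c_4>0$. Choose $p$ small. ∎

### A.7. Proof of Corollary 1

With independent types, $\hat x=\mathcal P_xM^{-1}x$ satisfies $\hat x^\top x'=\mathbf 1\{x'=x\}$ on $\mathcal X$. Let $(\nu_i,\nu_k)$ be a limit point of $(n_{u_{i,x}},n_{u_{k,x}})/n$. Then $\nu_i+\nu_k\le\mathcal P_x$.

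In (6), use the vector with blocks $y_k\hat x$ and $-y_i\hat x$ in positions $k$ and $i$, where $Ly_k+y_i=1$. Lemma 5 gives $\kappa_h^{-2}\le\nu_iy_i^2/\sigma_i^2+\nu_ky_k^2/\sigma_k^2$. Minimizing over $y_i,y_k$ shows that $\nu_i,\nu_k>0$ and
$$\frac{\sigma_i^2}{\nu_i}+\frac{L^2\sigma_k^2}{\nu_k}\le\kappa_h^2=\frac{(\sigma_i+L\sigma_k)^2}{\mathcal P_x}.$$
Cauchy–Schwarz gives the reverse inequality. Equality requires $\nu_i+\nu_k=\mathcal P_x$ and $\nu_i/\nu_k=\sigma_i/(L\sigma_k)$. ∎
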